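# Optimal Power Flow with Missing Phase Shifters: Universality and Obstructions to Convexification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sojoudi and Lavaei showed that, under mild assumptions, a second-order cone program solves the optimal power flow (OPF) problem once every cycle of the network has a phase shifter. This paper studies what happens when some of these devices are missing. We work with active power, fixed voltage magnitudes, and angle limits that meet their assumptions. We first prove that a single missing phase shifter can remove all structure from the problem. Every nonempty compact semialgebraic set is the set of feasible generator outputs of some network that lacks just one phase shifter and whose lines share one resistance-to-reactance ratio. On such networks, approximating OPF is as hard as solving arbitrary real polynomial equations. We then consider arbitrary networks and the convex hull of their flow region, taken before bus constraints are imposed. This hull has a second-order cone representation if and only if every cycle has a phase shifter. It has no semidefinite representation of any size if the lines without phase shifters contain a 2-connected subgraph with four independent cycles.**

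## I. Introduction

The optimal power flow (OPF) problem is nonconvex for two reasons. The flows at the two ends of a line lie on a curve, and the angle differences must add up to zero around every cycle. A controllable phase shifter frees the cycles through its line from the second requirement. With a phase shifter on every line outside a spanning tree, a second-order cone program (SOCP) solves OPF if loads may be over-satisfied [2], [3]. Sojoudi and Lavaei [1] removed the need for over-satisfaction under an angle condition and a feasibility condition, using their theory of generalized network flows [4]. Exactness results are surveyed in [5], and the difficulty of recovering angles in mesh networks is revisited in [6].

The paper [1] leads to two questions. Its guarantee needs one phase shifter per independent cycle, so one may ask how much of it survives when nearly all of them are present. It also singles out the problem of describing algebraically the convex hull of the feasible generator outputs when a phase shifter is absent. Strengthened SOCP relaxations [7] and moment relaxations [8] pursue such descriptions, the latter through semidefinite programs (SDPs) of growing size.

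We answer both questions in the negative, already for fixed voltage magnitudes and under the angle condition of [1].

- **One missing phase shifter.** Every nonempty compact semialgebraic set is the set of feasible generator outputs of a suitable network with exactly one cycle free of phase shifters. This remains true if that cycle has a phase shifter of any fixed range short of ±180° (Theorem 1). With one device missing, OPF is $\exists\mathbb R$-hard to approximate (Corollary 1), and the convexified Pareto front need not have any SDP description (Corollary 2).
- **Arbitrary networks.** For every topology and all positive angle limits, the convex hull of the flow region is SOCP representable exactly when every cycle has a phase shifter. It is not SDP representable if the remaining lines contain a 2-connected subgraph with four independent cycles (Theorem 2). These statements use no complexity assumption.

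The closest results on power networks are two NP-hardness theorems. The proof in [9] uses reactive-power constraints on a tree. The proof in [10] uses an unbounded number of cycles without phase shifters. Neither excludes a large exact SDP for each given network.

Several ideas below come from earlier work. Theorem 1 is a universality theorem in the spirit of those for linkages [11]. We borrow the use of lines with small limits from [10] and the reduction of multiplication to inversion from [12]. Convex semialgebraic sets without SDP representations were discovered by Scheiderer [13]. Our proof of Theorem 2 combines his use of a generic point with the Hahn-series method that Bodirsky, Kummer and Thom developed for the copositive cone [14]. The sparsity patterns of our quadratic polynomials occur in [15], [16], where they are shown to defeat one particular semidefinite description. The SOCP statement rests on [17], [18].

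*Notations:* The symbol $\mathrm i$ is the imaginary unit, $\mathbb R_+=[0,\infty)$, and conv denotes the convex hull. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of integer polynomial equations. It contains NP.

*Definition 1:* A set is *SDP representable* if it is an affine image of $\{z: L(z)\succeq0\}$, where $L$ is an affine function with values in real symmetric matrices of any finite size. It is *SOCP representable* if finitely many second-order cone constraints can be used instead.

Both properties are preserved by affine images, affine sections, closure and conic duality.

## II. Illustrative Example

### A. One Cycle Can Impose Many Equations

Let two lossless lines of susceptance 1 carry the flows $a,b\in[0,1/2]$. Let their total pass through two lines in series, each of susceptance 2. A cycle that traverses the first two lines forward and the other two backward collects the angle

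$$G(a,b)=\arcsin a+\arcsin b-2\arcsin\frac{a+b}{2}.$$

By convexity, $G\ge0$, with equality only if $a=b$.

Now let one cycle visit many copies of this arrangement, and suppose that the angles of its other lines add up to zero. The single equation $\sum_jG(a_j,b_j)=0$ then imposes $a_j=b_j$ for every $j$. One cycle can therefore copy any number of flows.

### B. Effect of Losses

The example relies on two lines in series having equal angles, which losses seem to prevent. Suppose, however, that both lines have unit admittance magnitude and resistance-to-reactance ratio $\tan\alpha$. At angle $t$, the first line delivers $\sin(t+\alpha)-\sin\alpha$. At angle $t'$, the second draws $\sin(t'-\alpha)+\sin\alpha$. A fixed injection of $2\sin\alpha$ between them forces $t'=t+2\alpha$. The two angles still move together, which is all that the example needs.

Losses also supply a nonlinear operation, because the two end flows of a line lie on an ellipse. Section III-B turns copying and ellipses into arbitrary polynomial equations.

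### C. A Five-Bus Network

The *fan* is a path on four vertices together with a fifth vertex adjacent to all four. Buses 1–5 of the IEEE 14-bus system form a fan, with bus 2 adjacent to the path 1–5–4–3. Section III-C shows that this topology, without phase shifters, already has a flow region whose convex hull is not SDP representable.

## III. Main Results

### A. Optimal Power Flow with Some Phase Shifters

Consider a connected simple graph with bus set $\mathcal N$, line set $\mathcal L$ and generator set $\mathcal O$. All voltage magnitudes equal 1. A line $e=(l,m)$ has admittance $|y_e|(\sin\alpha_e-\mathrm i\cos\alpha_e)$, so its resistance-to-reactance ratio is $\tan\alpha_e$. The angle across its impedance is $t_e=t_{lm}=-t_{ml}$.

A line without a phase shifter is called *rigid*, and $\mathcal H$ is the graph of rigid lines. OPF minimizes a function of the generator outputs subject to

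$$P_{G_k}-P_{D_k}=\sum_{l\in\mathcal N(k)}P_{kl},\qquad k\in\mathcal N,\tag{1a}$$

$$P_k^{\min}\le P_{G_k}\le P_k^{\max}\ \ (k\in\mathcal O),\qquad P_{G_k}=0\ \ (k\notin\mathcal O),\tag{1b}$$

$$P_{lm}=|y_e|\big(\sin\alpha_e+\sin(t_{lm}-\alpha_e)\big),\tag{1c}$$

$$|t_e|\le\gamma_e,\qquad e\in\mathcal L,\tag{1d}$$

$$\textstyle\sum t_{lm}=0\quad\text{around every cycle of }\mathcal H.\tag{1e}$$

Here $\mathcal N(k)$ is the set of neighbors of bus $k$. The loads $P_{D_k}$ are fixed, and a negative load is a fixed injection. Equation (1e) may be read in $\mathbb R$ or modulo $2\pi$; all results hold under both readings. The power delivered to bus $m$ is

$$-P_{ml}=|y_e|\big(\sin(t_{lm}+\alpha_e)-\sin\alpha_e\big).\tag{2}$$

*Assumption 1:* Every line satisfies $\alpha_e\ge0$ and $0<\gamma_e\le\pi/2-\alpha_e$.

This is the angle condition of [1], and it is in force throughout. It keeps $t_{lm}\pm\alpha_e$ in $[-\pi/2,\pi/2]$, where the sine is strictly increasing. If $\mathcal H$ is a forest and (1) is feasible, then the SOCP relaxation finds the optimal outputs for all separable, convex, strictly increasing costs [1], [4].

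*Definition 2:* The *generation region* $\mathcal P$ is the set of vectors $(P_{G_k})_{k\in\mathcal O}$ that are feasible for (1). The *flow region* $\mathcal F$ is the set of vectors $W=(e^{\mathrm it_e})_{e\in\mathcal L}$ that satisfy (1d) and (1e).

If every line is lossy, $\mathcal F$ is affinely isomorphic to the set of line flows allowed by (1c)–(1e).

### B. One Missing Phase Shifter

Fix $\alpha>0$ and $\gamma$ with

$$4\alpha<\gamma\le\pi/2-\alpha.\tag{3}$$

For example, $\gamma=30^\circ$ and $\tan\alpha=0.1$ qualify, and $\gamma$ may be arbitrarily small if $\alpha$ is. Put $\kappa=\sin\alpha$ and $\Phi(t)=\sin\alpha+\sin(t-\alpha)$. Fix distinct angles $\tau,\tau'\in(0,\gamma)$ with rational sines and cosines.

*Definition 3:* An *elementary system* in $x_1,\dots,x_N$ has two kinds of constraints.

- A *sum* is an equation $x_{j_1}+\dots+x_{j_k}=c$, where $c\in\mathbb R$ and repetitions are allowed.
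- An *arc* with base $t_0\in\{\tau,\tau'\}$ requires that, for some $|t|\le\gamma$,
$$\kappa x_j=\Phi(t)-\Phi(t_0),\qquad \kappa x_k=\Phi(-t)-\Phi(-t_0).\tag{4}$$

*Lemma 1:* Let $\mathcal S\subset\mathbb R^d$ be compact and semialgebraic. For every $\rho>0$, there are $\varepsilon>0$ and an elementary system, of size independent of $\rho$, such that:

1. Every solution has $(x_1,\dots,x_d)\in\varepsilon\mathcal S$.
2. Every point of $\varepsilon\mathcal S$ extends to a solution with $\|x\|_\infty\le\rho$.
3. Every variable occurs at most three times, and $x_1,\dots,x_d$ occur at most twice.

*Proof:* Sums express negation, and hence every rational linear equation. The equations (4) are equivalent to

$$x_j+x_k=2(\cos t_0-\cos t),\qquad x_j-x_k=2\cot\alpha\,(\sin t-\sin t_0).$$

Take two arcs, with bases $\tau,\tau'$ and parameters $t,t'$. Let $\lambda=\sin\tau'/\sin\tau$, which is rational and different from 1. One rational linear equation imposes $\sin t'=\lambda\sin t$, and so $\cos^2t'-\lambda^2\cos^2t=1-\lambda^2$. The quantities

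$$u=\frac{\cos t'+\lambda\cos t}{\cos\tau'+\lambda\cos\tau}-1,\qquad v=\frac{\cos t'-\lambda\cos t}{\cos\tau'-\lambda\cos\tau}-1$$

are rational linear forms in the four variables, and they satisfy $(1+u)(1+v)=1$. Since $du/dt<0$ at $t=\tau$, every small $u$ is attained with all variables of size $O(|u|)$.

This inversion gives squaring, because $y=x^2$ is equivalent to

$$\frac1{1+x}+\frac1{1-x}=\frac2{1-y}$$

when the denominators are nonzero. Products follow from $4xy=(x+y)^2-(x-y)^2$. Every solution of these subsystems satisfies the intended identity. Conversely, small inputs extend to solutions whose variables are at most a constant times the largest input.

By the finiteness theorem [19, Theorem 2.7.2], $\mathcal S=\bigcup_j\bigcap_k\{g_{jk}\ge0\}$ for finitely many polynomials $g_{jk}$. For large $R$, it is therefore the projection of the compact set

$$\prod_j\sum_k\big(g_{jk}(x)-\xi_{jk}^2\big)^2=0,\qquad |x|^2+|\xi|^2+\xi_0^2=R^2.$$

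After adding variables for monomials, $\mathcal S$ is the projection of a compact set $\mathcal Z$ defined by equations $\sum a_{jk}z_jz_k+\sum b_jz_j+c=0$. In the variables $X=\varepsilon z$, these read

$$\sum(\varepsilon a_{jk})X_jX_k+\sum(\varepsilon^2b_j)X_j+\varepsilon^3c=0.$$

Represent each coefficient by a variable fixed through a one-term sum, form the products, and add them in one sum. Let $\Lambda\ge1$ bound the original coefficients and the coordinates on $\mathcal Z$. For small $\varepsilon\Lambda$, every point of $\varepsilon\mathcal Z$ extends to a solution with all variables $O(\varepsilon\Lambda)$. This proves the first two claims.

Finally, replace each variable $x$ having $r$ occurrences by a chain $x=x^{(0)},\dots,x^{(2r)}$ with $x^{(k)}+x^{(k+1)}=0$. Use $x^{(2)},x^{(4)},\dots,x^{(2r)}$ for the original occurrences. ∎

Each variable will be represented by a *cell*. For a small $\eta>0$, the cell has the following lines, where $k=1,2,3$. The last column names the difference between the actual and nominal angles.

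| Line | Admittance magnitude | Nominal angle | Limit | Deviation |
|---|---|---|---|---|
| $b_0\to b_1$ | 3 | $-4\alpha$ | $4\alpha+\eta$ | $u_1$ |
| $b_1\to b_2$ | 3 | $-2\alpha$ | $\gamma$ | $u_2$ |
| $b_2\to b_3$ | 3 | $0$ | $\gamma$ | $u_3$ |
| $b_3\to c_k$ | 1 | $2\alpha$ | $\gamma$ | $v_k$ |
| $c_k\to c_k'$ | 1 | $4\alpha$ | $4\alpha+\eta$ | $w_k$ |
| output line leaving $c_k'$ | 1 | $0$ | $\gamma$ | $r_k$ |

The loads are chosen to balance the buses at the nominal angles. Define

$$G=w_1+w_2+w_3-u_1-u_2-u_3.$$

*Lemma 2:* There is a constant $C=C(\alpha)\ge1$ with the following property for all small $\eta$. Suppose that the limits hold, that $b_1$ and $b_2$ are balanced, and that the imbalances at $b_3,c_1,c_2,c_3$ have total absolute value $\beta\le8\eta$. Then

$$-C\beta\le G\le C\eta.$$

If $\beta=G=0$, then $w_1=w_2=w_3$.

*Proof:* By (1c) and (2), balance at $b_1$ and $b_2$ means

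$$\sin(u_2-3\alpha)=\sin(u_1-3\alpha),\qquad \sin(u_3-\alpha)=\sin(u_2-\alpha).$$

Hence $u_1=u_2=u_3=:u$. The other four buses give

$$\sum_k\sin(\alpha+v_k)=3\sin(\alpha+u)+O(\beta),\tag{5}$$

$$\sin(3\alpha+w_k)=\sin(3\alpha+v_k)+O(\beta).\tag{6}$$

The limits imply $u\ge-\eta$ and $w_k\le\eta$. By (6), $v_k\le O(\eta)$. Then (5) yields $u\le O(\eta)$ and $v_k\ge-O(\eta)$, and (6) yields $w_k=v_k+O(\beta)$. In particular, $G=O(\eta)$.

For small $\eta$, the numbers $\alpha+v_k$ lie in $(0,\pi/2)$, where the sine is strictly concave. If $\bar v$ is the mean of the $v_k$, then (5) gives

$$\sin(\alpha+u)\le\sin(\alpha+\bar v)+O(\beta).$$

Thus $u\le\bar v+O(\beta)$, which is the lower bound on $G$. When $\beta=0$, equality requires $v_1=v_2=v_3$, and $w_k=v_k$. ∎

*Theorem 1:* Let $\alpha>0$ and $\gamma$ satisfy (3), and let $\mathcal S\subset\mathbb R^d$ be nonempty, compact and semialgebraic. There is a network with $d$ generators such that:

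- every line has $\alpha_e=\alpha$ and $0<\gamma_e\le\gamma$;
- the rigid lines form a spanning tree plus one line;
- $\mathcal P=\mathcal S$.

For each $\delta\in(0,\pi)$, there is also such a network in which the remaining cycle carries a phase shifter of range $[-\delta,\delta]$.

*Proof:* We treat both claims together, with $\delta=0$ for the first. The cycle constraint then says that the angle sum lies in $[-\delta,\delta]$, possibly modulo $2\pi$. Apply Lemma 1 to $-\mathcal S$, and take one cell for each of the $N$ variables. We choose $\eta$ small in terms of $N$, and then $\rho$ small in terms of $\eta$.

*Step 1: The rigid cycle.* Each cell contributes four directed *segments*: the three lines $c_k\to c'_k$ and the path $b_3\to b_2\to b_1\to b_0$. Their angles add up to $18\alpha+G$.

We add further segments, called *anchors*. An anchor is a line between two new buses, with admittance magnitude 1, limit $\gamma$, and nominal angle in $[-3\alpha,3\alpha]$. Enlarge $C$ so that a small imbalance $\beta$ at its first bus moves its angle by at most $C\beta$.

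Join all segments into one simple cycle by *connectors*. A connector has admittance magnitude $\mu=1/(4C)$, limit $\eta$, and nominal angle $-\eta$ in the direction of the cycle. Choose $O(N)$ anchors so that the nominal angles around the cycle add up to $\delta$. For $\delta=0$, six anchors per cell suffice: five with angle $-3\alpha$ and one with angle $-3\alpha+10\eta$.

Give every bus on the cycle the load that balances it at the nominal angles, connectors included. For now, every line off this cycle carries a phase shifter. All lines added below have admittance magnitude 1 and limit $\gamma$.

*Step 2: The constraints.* Assign one output line to each occurrence of a variable.

- For a sum with right side $c$, lead its output lines to a new bus with load $\kappa c$.
- For an arc with base $t_0$, lead its two output lines to two new buses with fixed injections $\Phi(t_0)$ and $\Phi(-t_0)$. Join these buses by a line.
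- For $j\le d$, lead a spare output of cell $j$ to a new generator bus with zero load and generator limits that never bind.
- Lead each unused output to a new bus.

The buses of the last kind and the buses $b_0$ must absorb small variable amounts of power. Attach to each a triangle whose other two buses have zero load. Any power in $[0,\Phi(\gamma)]$ can be sent around the triangle, since each line delivers a nonnegative amount no larger than it draws. The resulting losses cover an interval $[0,2\ell]$, where $\ell>0$ is independent of $\eta$. Give the bus an extra fixed injection $\ell$. It can now accommodate any deviation of size at most $\ell$.

*Step 3: Feasible points give solutions.* Write the angle of connector $e$ as $-\eta+\zeta_e$, where $0\le\zeta_e\le2\eta$. Its flow at either end differs from the nominal flow by at most $\mu\zeta_e$. The imbalances seen by all cells and anchors therefore total at most $2\mu\sum\zeta_e$. By Lemma 2, the angle sum $T$ around the cycle satisfies

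$$\delta+(1-2C\mu)\sum_e\zeta_e\ \le\ T\ \le\ \delta+O(N\eta).$$

Here $1-2C\mu=1/2$. Take $\eta$ so small that the right side is less than $2\pi-\delta$. Under either reading, the cycle constraint now forces $T=\delta$, and so every $\zeta_e$ is zero.

All imbalances vanish, and the anchors sit at their nominal angles. The numbers $G$ of the cells are then nonnegative with sum zero. By Lemma 2, $w_1=w_2=w_3$ in each cell. Balance at $c'_k$ reads

$$\Phi(r_k)=\sin(5\alpha+w_k)-\sin5\alpha,\tag{7}$$

so the three output lines of cell $j$ deliver the same power. Call it $\kappa x_j$. The balance equations at the buses of Step 2 say that $x$ solves the elementary system and that generator $j$ produces $-\kappa x_j$. Hence $\mathcal P\subseteq\kappa\varepsilon\mathcal S$.

*Step 4: Small solutions give feasible points.* Because $5\alpha<\pi/2$, equations (2) and (7) make the delivered power a smooth function of $w_k$. It vanishes at zero and has a positive derivative there. Take $\rho$ to be a small constant times $\eta$. Then each $|x_j|\le\rho$ is obtained from some $w\in[-\eta,\eta]$.

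Given a solution with $\|x\|_\infty\le\rho$, set all deviations $u_k,v_k,w_k$ of cell $j$ equal to this $w$. Keep the connectors and anchors at their nominal angles, and give each arc line its parameter $t$. Then $T=\delta$ and all limits hold. The triangles absorb the remaining deviations, which are $O(\eta)$. Thus $\mathcal P=\kappa\varepsilon\mathcal S$.

Multiplying all admittances, loads and generator limits by $1/(\kappa\varepsilon)$ gives $\mathcal P=\mathcal S$. Finally, extend the cycle to a connected spanning subgraph with no other cycle, and remove the phase shifters from the added lines. This creates no new equation in (1e). ∎

Every generation region is compact and semialgebraic. Networks that lack one phase shifter therefore produce all the nonempty generation regions that networks without any phase shifters can produce.

*Corollary 1:* Fix $\alpha$ and $\gamma$ as in Theorem 1, with $\sin\alpha$ and $\cos\alpha$ rational. Consider feasible networks of that theorem with $\delta=0$, one generator and rational data, where each limit is given by its sine and cosine. It is $\exists\mathbb R$-hard to distinguish a minimum generator output of 0 from a minimum output of 1. In particular, no polynomial-time algorithm approximates this minimum within any factor unless P = NP.

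*Proof:* Deciding whether integer quadratics $q_1,\dots,q_m$ have a common zero in the unit ball is $\exists\mathbb R$-complete [20]. Let $\mathcal S$ be the set of $x$ for which the system

$$x^2=x,\qquad |z|^2+z_0^2=1,\qquad \xi_j=q_j(z),\qquad(1-x)\xi_j=0\quad(j\le m)$$

is solvable. Then $\mathcal S=\{0,1\}$ if there is such a zero, and $\mathcal S=\{1\}$ otherwise.

This system can serve directly as $\mathcal Z$ in Lemma 1, so the network has polynomial size. Choose $C$ and $\ell$ rational. Decrease $\gamma$ slightly so that its sine and cosine are rational, and choose $\eta$ of order $1/N$ with the same property. The number $\varepsilon$ can be taken rational with polynomially many bits. All angles used to define the loads are integer combinations of $\alpha,\eta,\tau,\tau'$. The data are therefore rational and computable in polynomial time. ∎

*Remark 1:* The networks of Theorem 1 are worst-case constructions. They use exactly tuned loads, fixed injections, and some very small angle limits. Once the last phase shifter is installed with full range, the same networks fall under the SOCP guarantee of [1], [4]. The next result requires no tuning.

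### C. Conic Representations for Arbitrary Networks

The *book* is the graph formed by four triangles that share one edge. Its four vertices of degree two are its *leaves*. The number of independent cycles of a connected graph is the number of edges minus the number of vertices plus one.

*Lemma 3:* A 2-connected simple graph with at least four independent cycles has the fan or the book as a minor.

*Proof:* An *ear* of a subgraph is a path with distinct ends in the subgraph and with all its edges and interior vertices outside it. Every proper 2-connected subgraph has an ear.

Take a maximal family of $k\ge3$ internally disjoint paths between two vertices $a$ and $b$. At most one path is a single edge, so $k\ge5$ gives the book. If $k\le4$, the union of the paths has an ear. By maximality, one end $p$ of the ear is interior to a path, say the first. Let $q$ be its other end.

Suppose that $q$ lies on the first path, between $p$ and $b$ after a possible exchange of $a$ and $b$. Contract the subpath from $q$ to $b$. Now $b$ is joined to $p$ by two paths and to $a$ by two paths, and $p$ is joined to $a$. In each pair, one path has an interior vertex. This gives a fan with apex $b$.

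Otherwise, three of the paths and the ear form a subdivision of $K_4$. It has only three independent cycles, so it has an ear as well. Call its branch vertices $a,b,c,d$, and the ends of the new ear $p,q$.

If the ear has an interior vertex $x$, contract $p$ and $q$ to distinct branch vertices, say $a$ and $b$. Then $a$ is adjacent to the whole path $x,b,c,d$. If the ear is a single edge with both ends on one subdivided edge, exchange it with the subpath between its ends and use the previous case. In the remaining case, we may assume that $p$ is interior to the subdivided edge $ab$ and that $q$ can be contracted to $c$. Then $c$ is adjacent to the whole path $a,p,b,d$. ∎

Define quadratic polynomials in $x_1,\dots,x_4$ by

$$p_0=(1+x_1-x_2-x_3+x_4)^2+2x_1x_3+2x_2x_4-2x_1x_4,$$

$$p_\nu=p_0+2\nu x_4(x_1+x_2)+\tfrac2\nu x_1x_3+2\big(\tfrac1\nu-1\big)x_2x_3\qquad(0<\nu\le1).$$

The only cross terms of $p_0$ are $x_1x_2$, $x_2x_3$ and $x_3x_4$; it corresponds to the fan example in [15]. With one more variable, the only cross terms of

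$$\hat p_\nu=p_\nu+\big(x_0+x_1+x_2-x_3/\nu-\nu x_4\big)^2\tag{8}$$

are the products $x_0x_j$.

*Lemma 4:* Each $p_\nu$, $0\le\nu\le1$, is nonnegative on $\mathbb R_+^4$. For every integer $D\ge1$, there is $\nu_D>0$ such that $p_\nu(y_1^D,\dots,y_4^D)$ is not a sum of squares of polynomials for any $\nu\in[0,\nu_D)$.

*Proof:* We have $p_\nu\ge p_0$ on $\mathbb R_+^4$. Nonnegativity of $p_0$ is immediate if $x_2\ge x_1$ or $x_3\ge x_4$. Otherwise $u=x_1-x_2$ and $v=x_4-x_3$ are positive, and

$$p_0=(1+u+v)^2-2uv+2x_2x_3\ge0.$$

Suppose that $p_\nu(y_1^D,\dots,y_4^D)=|Q(y)|^2$ for a vector $Q$ of polynomials, necessarily of degree at most $D$. We begin as in the argument for the Horn form [14, Example 3.4]. On $y_3=y_4=0$, we have $|Q|^2=(1+y_1^D-y_2^D)^2$. The polynomial in parentheses is irreducible and has infinitely many real zeros, so it divides each component of $Q$ there. The same reasoning applies on $y_1=y_2=0$. With the unit vector $c=Q(0)$, we obtain

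$$Q(y_1,y_2,0,0)=c\,(1+y_1^D-y_2^D),\qquad Q(0,0,y_3,y_4)=c\,(1-y_3^D+y_4^D).$$

Let $R$ be the part of degree $D$ of $Q(y_1,y_2,0,y_4)$. Then

$$R=c\,(y_1^D-y_2^D)+\sum_{0<k<D}R_k(y_1,y_2)\,y_4^k+c\,y_4^D,\tag{9}$$

$$|R|^2=(y_1^D-y_2^D)^2+y_4^{2D}+2\nu\,y_4^D(y_1^D+y_2^D).\tag{10}$$

By (10), the coefficients of $R$ are bounded independently of $\nu$. After an orthogonal change of coordinates, they lie in a space whose dimension depends only on $D$. If the lemma failed, compactness would therefore give a solution of (9) and (10) with $\nu=0$ and $|c|=1$.

For that solution, $|R(1,1,y_4)|^2=y_4^{2D}$. Comparing lowest-order terms gives $R_k(1,1)=0$ for $0<k<D$. The coefficient of $y_4^D$ in (10) gives

$$2(y_1^D-y_2^D)+\sum_{0<k<D}R_k\cdot R_{D-k}=0.$$

At $(1,1)$, the sum has zero gradient and the first term does not. This is a contradiction. ∎

*Theorem 2:* For every network satisfying Assumption 1:

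(a) $\operatorname{conv}\mathcal F$ is SOCP representable if and only if $\mathcal H$ is a forest.

(b) $\operatorname{conv}\mathcal F$ is not SDP representable if $\mathcal H$ has the fan or the book as a minor. This is the case whenever $\mathcal H$ has a 2-connected subgraph with at least four independent cycles.

*Proof: Step 1: Passing to a minor.* Suppose that $\mathcal H$ has a minor $\mathcal M$ that is a triangle, the fan or the book. Label by 0 a vertex of $\mathcal M$ adjacent to all others. Enlarge the connected bus sets that represent its vertices until they partition a component of $\mathcal H$.

Impose $W_e=1$ on every rigid line inside one of these sets. Since 1 is an extreme point of the unit disc, this affine section of $\operatorname{conv}\mathcal F$ is the convex hull of the points of $\mathcal F$ that it contains.

Such a point assigns one phase $\theta_j$ to each set, with $\theta_0=0$ and $|\theta_j|\le\pi/2$. Phase differences then lie in $[-\pi,\pi]$, so the two readings of (1e) agree. The phases range over a polytope $\Pi$ given by inequalities $|\theta_j-\theta_k|\le\gamma_{jk}$ for adjacent sets, where $0<\gamma_{jk}\le\pi/2$. It has the origin in its interior. By projection, the set

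$$\mathcal K=\operatorname{conv}\big\{(e^{\mathrm i(\theta_j-\theta_k)})_{jk\in\mathcal M}:\theta\in\Pi\big\}$$

inherits either kind of representation from $\operatorname{conv}\mathcal F$.

*Step 2: Proof of (a).* If $\mathcal H$ is a forest, then $\operatorname{conv}\mathcal F$ is the product of the sets $\{|W_e|\le1,\ \operatorname{Re}W_e\ge\cos\gamma_e\}$.

Otherwise, take $\mathcal M$ to be a triangle and suppose that $\mathcal K$ is SOCP representable. So is the cone of affine functions that are nonnegative on $\mathcal K$. Restrict these functions to the curve $\theta=(0,\vartheta,2\vartheta)$, put $\xi=\tan(\vartheta/2)$, and multiply by $(1+\xi^2)^2$. The closure of the image is an SOCP representable cone of quartics, all nonnegative on a fixed interval around 0.

This cone contains every quartic that is nonnegative on $\mathbb R$. Indeed, by the Fejér–Riesz theorem, each such quartic comes from a function $|\sum_ja_je^{\mathrm i\theta_j}|^2$. However, no closed convex cone lying between the univariate quartic sums of squares and the quartics nonnegative on an interval is SOCP representable [18, Corollary 3 and Proposition 7].

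*Step 3: Coordinates for (b).* We identify $\mathcal K$ with its images under rotation or conjugation of single coordinates.

If $\mathcal M$ is the fan, number its path $1,2,3,4$. The polytope $\Pi$ is closed under coordinatewise minima, so it has a least point. Let $\phi\in[0,\pi]^4$ be the displacement from that point. The coordinates of $\mathcal K$ become $e^{\mathrm i\phi_j}$ and $e^{\mathrm i(\phi_j-\phi_{j+1})}$.

The constraints active at $\phi=0$ have the form $\phi_j\ge0$ or $\phi_j\ge\phi_k$. Pick an interior point with distinct coordinates $\phi_j$. Then every small positive $\phi$ whose coordinates are in the same order is feasible.

If $\mathcal M$ is the book, we may assume that no two leaf sets are adjacent in $\mathcal H$, since otherwise there is a fan minor. Let $s$ be the angle across the common edge. It is the sum of the two other angles of triangle $j$. Write the summand with the smaller limit $g_j$ as $g_j-\phi_j$. Then $\phi_j\in[0,\pi]$ on $\Pi$, and the other summand is $s+\phi_j-g_j$. All small $s>0$ and $\phi\ge0$ are feasible. The coordinates of $\mathcal K$ become $e^{\mathrm is}$, $e^{\mathrm i\phi_j}$ and $e^{\mathrm i(s+\phi_j)}$.

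Assume now that $\mathcal K=\{\Psi(z):L(z)\succeq0\}$ with $\Psi$ affine. By passing to the affine hull of the feasible $z$ and deleting the common kernel of $L$, we may take $L$ strictly feasible. Let $\Bbbk$ be the countable field generated by the coefficients of $L$ and $\Psi$. For the book, fix a small $s_0>0$ with $\tan(s_0/2)$ transcendental over $\Bbbk$, and put $\phi_0=s_0-s$.

In both cases, write $x_j=\sin\phi_j$ and $h_j=1-\cos\phi_j$. Call a quadratic polynomial $p$ *admissible* under the following conditions.

- For the fan, $p\ge0$ on $\mathbb R_+^4$, and its cross terms are among the $x_jx_{j+1}$.
- For the book, $p\ge0$ on $\mathbb R\times\mathbb R_+^4$, and its cross terms are among the $x_0x_j$.

Let $q$ be the homogeneous quadratic part of an admissible $p$. It is nonnegative on the nonnegative orthant. The identity

$$x_jx_k+h_jh_k=\cos(\phi_j-\phi_k)-\cos\phi_j-\cos\phi_k+1$$

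shows that

$$f_p=p(x)+q(h)\tag{11}$$

is an affine function of the coordinates of $\mathcal K$. Both terms are nonnegative on $\Pi$, so $f_p\ge0$ on $\mathcal K$. By SDP duality, there are $A\succeq0$ and $a\ge0$ such that

$$f_p(\Psi(z))=\langle A,L(z)\rangle+a\quad\text{identically in }z.\tag{12}$$

*Step 4: One space of square roots for all $p$.* Let $\mathbb F$ be the field of real Hahn series in $x_1,\dots,x_4$. Its elements are formal series with exponents in $\mathbb Q^4$ and lexicographically well-ordered support. This field is real closed. Choose the lexicographic order so that, for the fan, the positive infinitesimals $x_j$ are ordered as in Step 3.

Form the point $W$ with $\sin\phi_j=x_j$ and $\cos\phi_j=\sqrt{1-x_j^2}$ for $1\le j\le4$, and with $s=s_0$ for the book. By Step 3 and Tarski's transfer principle [19], there are a vector $z$ and a matrix $B$ over $\mathbb F$ with

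$$\Psi(z)=W,\qquad L(z)=BB^{\mathsf T}.\tag{13}$$

For the book, we also need to vary $s$. By transcendence, there is a derivation $\partial$ of $\mathbb R$ that vanishes on $\Bbbk$ and satisfies $\partial\cos s_0=\sin s_0$ and $\partial\sin s_0=-\cos s_0$. The map $c\mapsto\sum_n(\partial^nc)\,\phi_0^n/n!$ is a ring homomorphism from $\mathbb R$ to $\mathbb R[[\phi_0]]=\mathbb R[[x_0]]$. It fixes $\Bbbk$ and sends $\cos s_0$ and $\sin s_0$ to $\cos(s_0-\phi_0)$ and $\sin(s_0-\phi_0)$.

Apply this map to every coefficient in (13). We obtain (13) with $s=s_0-\phi_0$, in series where $x_0$ has only nonnegative integer exponents. Place the exponent of $x_0$ last in the lexicographic order.

In both cases, let $\mathcal U$ be the real span of 1 and the entries of $B$. By (12) and (13), the series $f_p$ is a sum of squares of elements of $\mathcal U$ for every admissible $p$. The space $\mathcal U$ is finite-dimensional and does not depend on $p$.

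*Step 5: Reduction to monomials.* Choose a basis $U_1,\dots,U_n$ of $\mathcal U$ whose lowest terms are distinct monomials $x^{a_1},\dots,x^{a_n}$. Let $\omega_j=\exp(\lambda^{k_j})$, where the $k_j$ are distinct positive integers that are larger for lexicographically more significant coordinates. As $\lambda\to\infty$, we have $\omega^a\to\infty$ for every lexicographically positive $a$.

If $p$ is admissible, so is $p(\omega x)$, where products and quotients of vectors are taken coordinatewise. Apply Step 4 to this polynomial, and then substitute $x/\omega$ for $x$. This gives matrices $M^\lambda\succeq0$ with

$$p(x)+q\big(\omega\,h(x/\omega)\big)=\sum_{k,l}M^\lambda_{kl}\ \omega^{a_k+a_l}\,(U_kU_l)(x/\omega).\tag{14}$$

Since $h_j=x_j^2/2+\cdots$, the left side tends to $p$ coefficient by coefficient. In the same sense, $\omega^{a_k+a_l}(U_kU_l)(x/\omega)$ tends to $x^{a_k+a_l}$.

The matrices $M^\lambda$ stay bounded as $\lambda\to\infty$. Otherwise, dividing (14) by their norms would give in the limit a nonzero $M\succeq0$ with $\sum M_{kl}x^{a_k+a_l}=0$. This is impossible, because distinct monomials are linearly independent. A convergent subsequence in (14) now shows that every admissible $p$ is a sum of squares of linear combinations of the same monomials $x^{a_1},\dots,x^{a_n}$.

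*Step 6: The contradiction.* In a sum of squares, the exponents of the terms being squared lie in half the Newton polytope of the sum [21]. Hence only monomials with nonnegative exponents and total degree at most 1 are used. Let $D$ be a common denominator of all the exponents $a_k$.

For the fan, $p_0$ is admissible. Thus $p_0(y_1^D,\dots,y_4^D)$ is a sum of squares of polynomials, contrary to Lemma 4.

For the book, $\hat p_\nu$ is admissible for every $\nu\in(0,1]$. The exponent of $x_0$ is an integer, so $x_0$ enters the terms being squared only through the monomial $x_0$ itself. Substitute $x_0=-x_1-x_2+x_3/\nu+\nu x_4$. By (8), $p_\nu(y_1^D,\dots,y_4^D)$ is then a sum of squares of polynomials, with one $D$ for all $\nu$. This also contradicts Lemma 4.

The last sentence of (b) follows from Lemma 3. ∎

*Remark 2:* For a network covered by Theorem 2(b), no fixed level of the moment hierarchy minimizes every linear function over $\mathcal F$ exactly. The negative statements of Theorem 2 also hold when voltage magnitudes vary in positive intervals and the coordinates $W_{kk}=|V_k|^2$ are included. Fixing every $W_{kk}$ at its upper bound gives a face that is a rescaled copy of $\operatorname{conv}\mathcal F$.

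The two theorems together address the convex-hull problem raised in [1].

*Corollary 2:* For all $\alpha>0$ and $\gamma$ satisfying (3), there is a network as in Theorem 1, lacking one phase shifter, for which neither $\operatorname{conv}\mathcal P$ nor $\operatorname{conv}\mathcal P+\mathbb R_+^d$ is SDP representable.

*Proof:* Let $\mathcal K$ be the convex hull of the flow region of a fan without phase shifters. It is compact and semialgebraic, and by Theorem 2 it is not SDP representable. Apply Theorem 1 to $\mathcal S=\{(z,-\sum_jz_j):z\in\mathcal K\}$. Both sets in the statement meet the hyperplane $\sum_kP_{G_k}=0$ exactly in $\mathcal S$, which projects onto $\mathcal K$. ∎

This cannot happen with only two generators, as in the three-bus example of [1], because every convex semialgebraic subset of the plane is SDP representable [22].

## IV. Conclusions

We have studied active-power OPF with fixed voltage magnitudes when some of the phase shifters required in [1] are absent. In the worst case, the guarantee of [1] fails completely as soon as one device is missing: any nonempty compact semialgebraic set can then be the generation region. On every network, a phase shifter on each cycle is necessary and sufficient for an SOCP description of the convex hull of the flow region. An SDP description is possible only if each 2-connected part of the rigid network has at most three independent cycles and no fan minor. We have not determined which of those remaining networks admit one, and our representation results do not bound the accuracy of approximate relaxations.
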